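# Dither Ripple in Resource Allocation with Unknown Constraints: A Price Feedback Approach and Applications to Demand Response

Claude

*Autonomous unpublished manuscript*

*Abstract*— **In the extremum seeking primal-dual algorithm of Ma, Hu, and Spanos, $N$ consumers probe unknown static loads with a common dither of amplitude $a$, which can make the supply-demand mismatch oscillate with size $Na$. We ask how much of this ripple can be removed using only the price. Once per period, each consumer shifts its dither phase against the covariance of the price and its own consumption. This approximates gradient descent on a nonconvex potential, and we bound the root-mean-square (RMS) ripple at every second-order stationary point. For $L$-Lipschitz loads, it is at most $1.29aL$ for every $N$. For smooth, monotone, strongly convex loads whose slopes and curvatures are comparable within a factor $\chi\le N/80$, it is $O(\chi a^3)$ uniformly in $N$, and it is exactly zero if these loads are quadratic. Among sinusoids of comparable amplitudes, the cubic order is optimal at a common frequency, and every design based on gradients alone leaves order $\sqrt N a^2$ in the worst case. For strongly convex costs and smooth, monotone, convex loads, the closed loop meets our bounds in time average, to any tolerance, almost surely and from all initial phases. This requires a small phase jitter and a sufficiently fast filter and dither.**

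## I. INTRODUCTION

### A. Motivation

Ma, Hu, and Spanos [1] apply extremum seeking control (ESC) to resource allocation when the consumption of each appliance is an unknown function of its setting. Every consumer adds the same sinusoid to its setting and estimates a gradient from its own meter. A coordinator obtains the price by integrating the mismatch between demand and supply. The responses to the dither add up, and the simulation in [1] shows a persistent mismatch of up to 6%.

Two features of this scheme suggest a remedy. Since each consumer has its own meter, the dither phases can be changed without harming the gradient estimates. Since the price integrates the mismatch, it already broadcasts the aggregate ripple. We therefore ask: *if each consumer adjusts its phase using only the price and its own meter, how large can the remaining ripple be?*

The difficulty is that nonlinear loads produce harmonics. These differ among consumers, and one phase moves all harmonics of a consumer together. The phases then descend a nonconvex potential and could be trapped at a poor local minimum.

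We show that for Lipschitz loads no local minimum is worse than $1.82$ times the ripple of a single linear load of maximal slope. For sufficiently many comparable, monotone, strongly convex loads, the bound improves to order $a^3$. For the quadratic loads of [1], the ripple then vanishes at every local minimum.

### B. Related Works

Semi-global practical stability of ESC was established in [2], and primal-dual ESC with projections was analyzed in [3]. The closest works on dither cancellation are those of Silva and Pavlov [4] and Haring *et al.* [5], in which the dithers are computed centrally. To our knowledge, these designs use gradient estimates to cancel the term of first order in $a$. Theorem 3 below shows that designs based on gradients alone, with comparable amplitudes, leave order $\sqrt N a^2$ in the worst case. Our bound removes the dependence on $N$, gains a power of $a$, and needs no signal besides the price.

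Cancelling ripple by phase shifts is well known for power converters [6]. In particular, Poon *et al.* minimize a quadratic distortion measure over the phases, including by decentralized descent [7], [8]. The descent principle used here is theirs. We know of no earlier bound of the present kind on all of its local minima for heterogeneous waveforms.

Multi-harmonic potentials for identical oscillators appear in [9], and Hessian tests for oscillator networks in [10], [11]. Our trace-norm estimate is in the spirit of factorization bounds in discrepancy theory [12]. Lemma 2 adapts the saddle-escape coupling of [13], and Lemma 4 uses a storage function from equilibrium-independent passivity [14].

### C. Organization

Section II collects notation and two tools. Section III proves the ripple bounds, the lower bounds, and the closed-loop theorem. Section IV treats heating, ventilation, and air conditioning (HVAC) loads, Section V evaluates the bounds on an example, and Section VI concludes.

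## II. PRELIMINARIES

We write $|\cdot|$ for the Euclidean norm, $\mathrm j$ for the imaginary unit, and $C$ for constants that may change from line to line. For real $2\pi$-periodic functions, let $\langle u,v\rangle=\frac1{2\pi}\int_0^{2\pi}uv\,\mathrm d\theta$ and $\|u\|^2=\langle u,u\rangle$.

On square-integrable functions of zero mean, $\mathcal Iu$ denotes the zero-mean primitive of $u$, and $\Pi_K$ the projection onto harmonics of order greater than $K$. The operator $\mathcal I$ is skew-adjoint, with singular values $1/k$, $k\ge1$, each occurring twice. Hence the Hilbert–Schmidt norm of $\mathcal I\Pi_K$ is

$$\gamma_K=\Big(2\sum_{k>K}k^{-2}\Big)^{1/2},\qquad \gamma_0=\frac{\pi}{\sqrt3},\qquad \gamma_2<0.89 .$$

*Definition 1:* Let $V$ be a $C^2$ function on the torus $(\mathbb R/2\pi\mathbb Z)^N$. A point $\phi$ is *locked* if $\nabla V(\phi)=0$ and $\nabla^2V(\phi)\succeq0$. In particular, every local minimizer is locked.

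*Lemma 1:* [15] Let $s_1\ge s_2\ge\cdots$ denote the singular values of a compact operator. If $U-U'$ has rank at most $r$, then $s_l(U')\ge s_{l+r}(U)$. Moreover, $\sum_ls_l(U_1U_2)\le\|U_1\|_{\rm HS}\|U_2\|_{\rm HS}$.

*Lemma 2:* Let $V$ have a Lipschitz Hessian, and let $\kappa>0$ satisfy $\kappa\|\nabla^2V\|\le1$ everywhere. Consider

$$\phi^{n+1}=\phi^n-\kappa\nabla V(\phi^n)+\sigma\zeta^n+\varepsilon^n, \tag{1}$$

where the $\zeta^n$ are independent and uniform on $[-1,1]^N$, and $\varepsilon^n$ is determined by $\zeta^0,\dots,\zeta^n$. Let $Q$ be continuous, with $Q\le\bar Q$ at all locked points. For every $\nu>0$ and every sufficiently small $\sigma>0$, there is $\varepsilon^*>0$ with the following property. If $|\varepsilon^n|\le\varepsilon^*$ for all large $n$, then for every $\phi^0$,

$$\limsup_{n\to\infty}\frac1n\sum_{k<n}Q(\phi^k)\le\bar Q+\nu\quad\text{almost surely.}$$

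*Proof:* First let $\varepsilon^n=0$, and lift (1) to $\mathbb R^N$. Put $n_0=\lceil\sigma^{-2}\rceil$, $m=\lceil\sigma^{-1/4}\rceil$, and $r=\sqrt\sigma$. Taylor's formula gives

$$\mathbb EV(\phi^{n+1})\le\mathbb EV(\phi^n)-\frac\kappa2\mathbb E|\nabla V(\phi^n)|^2+\frac{N\sigma^2}{6\kappa}.$$

Therefore $\sum_{n<2n_0}\mathbb E\big(|\nabla V(\phi^n)|^2+|\phi^{n+1}-\phi^n|^2\big)\le C$, uniformly in $\phi^0$ and $\sigma\le1$. For an independent index $n$ uniform on $\{0,\dots,n_0-1\}$, the Cauchy–Schwarz and Markov inequalities yield

$$\mathbb E|\nabla V(\phi^n)|^2\le C\sigma^2,\qquad \mathbb P\Big(\max_{k\le m}|\phi^{n+k}-\phi^n|>r\Big)\le\frac{Cm^2\sigma^2}{r^2}\le C\sqrt\sigma. \tag{2}$$

By compactness, there is $\gamma>0$ such that $Q\le\bar Q+\nu/3$ wherever $|\nabla V|\le\gamma$ and $\nabla^2V\succeq-\gamma I$.

Start the chain at a point $\phi$ where the Hessian has an eigenvalue below $-\gamma$. The matrix $G=I-\kappa\nabla^2V(\phi)\succeq0$ has largest eigenvalue $\Lambda\ge1+\kappa\gamma$, with unit eigenvector $b$. Take two noise sequences that differ only in their first term, by $sb$, and suppose both trajectories stay within $r$ of $\phi$ for $m$ steps. Their difference satisfies

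$$\delta^1=\sigma sb,\qquad \delta^{k+1}=(G+G_k)\delta^k,\qquad\|G_k\|\le Cr.$$

Since $mr\to0$, for small $\sigma$ we obtain

$$2r\ge|\delta^m|\ge\big(2\Lambda^{m-1}-(\Lambda+Cr)^{m-1}\big)\sigma|s|\ge\tfrac12\Lambda^{m-1}\sigma|s|.$$

Thus $|s|\le4\sigma^{-1/2}(1+\kappa\gamma)^{1-m}$, which tends to zero with $\sigma$. By Fubini's theorem along lines parallel to $b$, the chain leaves the ball within $m$ steps with probability at least $1/2$ once $\sigma$ is small.

By (2) and the Markov property, $\nabla^2V(\phi^n)\succeq-\gamma I$ fails with probability at most $C\sqrt\sigma$. Also, $|\nabla V(\phi^n)|\le\gamma$ fails with probability at most $C\sigma^2/\gamma^2$. For small $\sigma$ and every $\phi^0$, it follows that

$$\frac1{n_0}\sum_{n<n_0}\mathbb EQ(\phi^n)\le\bar Q+\frac{2\nu}3. \tag{3}$$

Now allow errors, and divide time into blocks of length $n_0$. In each block, compare (1) with the error-free chain having the same starting point and the same noise. The map $\phi\mapsto\phi-\kappa\nabla V$ is 2-Lipschitz, so in all late blocks the two chains differ by at most $2^{n_0}\varepsilon^*$. For small $\varepsilon^*$, this changes $Q$ by at most $\nu/3$. The block averages of the comparison chains are bounded, and their conditional means satisfy (3). The strong law for bounded martingale differences completes the proof. ■

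## III. MAIN RESULTS

### A. Problem Formulation

After absorbing the tradeoff weights into the costs, the problem of [1] is

$$\text{(P)}\qquad\text{minimize }\sum_{i=1}^Nc_i(x_i)+w(q)\quad\text{subject to }\sum_{i=1}^Nf_i(x_i)=q,\quad x_i\in X_i.$$

Here $X_i$ is a compact interval, $q$ is the supply, and the loads $f_i$ can be measured but are unknown.

Fix an operating point $x$ and give consumer $i$ the dither $a\cos(\omega t+\phi_i)$. Define

$$h_i(x_i)=\frac1{2\pi}\int_0^{2\pi}f_i(x_i+a\cos\theta)\,\mathrm d\theta,\qquad u_i(\theta)=f_i(x_i+a\cos\theta)-h_i(x_i),$$

$$v_i=u_i(\cdot+\phi_i),\qquad S=\sum_iv_i,\qquad R(\phi)=\|S\|,\qquad V(\phi)=\tfrac12\|\mathcal IS\|^2.$$

When supply equals mean demand, $S$ is the mismatch and $R$ is its RMS value, which we call the *ripple*. The price integrates the mismatch, so $V$ is proportional to the variance of the price. From now on, "locked" refers to this $V$.

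The map $\phi_i\mapsto\mathcal Iv_i$ is continuously differentiable in $L^2$, with derivative $v_i$. Hence

$$\partial_iV=\langle\mathcal IS,v_i\rangle=\sum_{l\ne i}\langle\mathcal Iv_l,v_i\rangle=-\sum_{l\ne i}\langle v_l,\mathcal Iv_i\rangle. \tag{4}$$

Differentiate the first sum in $\phi_l$ and the second in $\phi_i$. This shows that $V$ is $C^2$, even for discontinuous loads, and that

$$b^{\mathrm T}\nabla^2V\,b=\Big\|\sum_ib_iv_i\Big\|^2-\sum_iD_ib_i^2,\qquad D_i=\langle S,v_i\rangle. \tag{5}$$

Note that $\sum_iD_i=R^2$. Let $P=\sum_i\max(D_i,0)$ and $D_*=\max_i\max(D_i,0)$, so that $R^2\le P$.

### B. Ripple at Locked Phases

By (5), at a locked point the waveforms with $D_i>0$ must be far from linearly dependent. Regular waveforms cannot be so in large numbers, and this limits $P$.

*Lemma 3:* Suppose the $u_i$ are Lipschitz, and let $\beta_K=\max_i\|\Pi_Ku_i'\|$. At every locked point and for every integer $K\ge0$,

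$$P\le2KD_*+\gamma_K\beta_K\sqrt P. \tag{6}$$

*Proof:* Assume $P>0$, and relabel so that the positive $D_i$ are $D_1\ge\dots\ge D_m$. For $b\in\mathbb R^m$, define $Ub=\sum_{i\le m}b_i\sqrt{D_i}\,v_i$. By (5), $\|Ub\|^2\ge\sum_{i\le m}D_i^2b_i^2$, so $s_l(U)\ge D_l$ for $l\le m$. Since $U-\Pi_KU$ has rank at most $2K$, Lemma 1 gives

$$\sum_ls_l(\Pi_KU)\ge P-2KD_*.$$

On the other hand, $\Pi_KU=(\mathcal I\Pi_K)U'$, where $U'b=\sum_{i\le m}b_i\sqrt{D_i}\,\Pi_Kv_i'$. We have $\|U'\|_{\rm HS}\le\beta_K\sqrt P$, so Lemma 1 bounds the same sum above by $\gamma_K\beta_K\sqrt P$. ■

*Theorem 1:* The following hold for every $N$ and every locked point.

(i) If each $f_i$ is $L$-Lipschitz on $[x_i-a,x_i+a]$, then $R\le\pi aL/\sqrt6$.

(ii) If each $f_i$ has total variation at most $\Gamma$ on that interval, then $R\le2\Gamma\sqrt{1+\ln N}$.

*Proof:* In case (i), $|u_i'(\theta)|\le aL|\sin\theta|$, so $\beta_0\le aL/\sqrt2$. Taking $K=0$ in (6) gives $R\le\sqrt P\le\gamma_0\beta_0$.

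In case (ii), $u_i$ has variation at most $2\Gamma$ per period. Its $k$th complex Fourier coefficient therefore has modulus at most $\Gamma/(\pi|k|)$, and

$$\|\Pi_Ku_i\|^2\le\frac{4\Gamma^2}{\pi^2(K+1)}.$$

Order the positive $D_i$ as before and fix $l\le m$. By (5), all $l$ singular values of $b\mapsto\sum_{i\le l}b_iv_i$ are at least $\sqrt{D_l}$. Lemma 1 gives $(l-2K)D_l\le\sum_{i\le l}\|\Pi_Kv_i\|^2$. With $K=\lfloor l/4\rfloor$, we obtain $D_l\le32\Gamma^2/(\pi^2l)\le4\Gamma^2/l$. Summing over $l$ proves (ii). ■

*Remark 1:* A single linear load of slope $L$ has ripple $aL/\sqrt2$, so (i) is sharp up to the factor $\pi/\sqrt3<1.82$. Part (ii) covers the step-function loads mentioned in [1, Remark 2].

For convex loads, much more cancellation is forced.

*Assumption 1:* There are $L,M>0$, $J\ge0$, and $\chi\ge1$ such that, on $[x_i-a,x_i+a]$, each $f_i$ is $C^2$, $f_i''$ is $J$-Lipschitz, and

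$$L/\chi\le|f_i'|\le L,\qquad M/\chi\le f_i''\le M.$$

*Theorem 2:* If Assumption 1 holds and $N>40\chi$, then every locked point satisfies

$$R\le\frac{9\chi}{8(1-40\chi/N)}\,Ja^3. \tag{7}$$

In particular, if these loads are quadratic, the total consumption is exactly constant at every locked point.

*Proof:* Since $u_i$ is even, $u_i=\sqrt2A_i\cos\theta+\sqrt2B_i\cos2\theta+\Pi_2u_i$. Integration by parts gives

$$A_i=\sqrt2\,a\,\langle f_i'(x_i+a\cos\theta),\sin^2\theta\rangle,\qquad B_i=\tfrac{\sqrt2}3a^2\langle f_i''(x_i+a\cos\theta),\sin^4\theta\rangle. \tag{8}$$

Thus $B_i>0$, $\max|A_i|\le\chi\min|A_i|$, and $\max B_i\le\chi\min B_i$.

In $u_i'=-af_i'(x_i+a\cos\theta)\sin\theta$, the linear Taylor polynomial of $f_i'$ contributes only the first two harmonics. Therefore

$$\beta_2\le\tfrac12Ja^3\|\cos^2\theta\sin\theta\|=Ja^3/8. \tag{9}$$

Define

$$Z_1=\sum_iA_ie^{\mathrm j\phi_i},\quad Z_2=\sum_iB_ie^{2\mathrm j\phi_i},\quad p_i=A_ie^{\mathrm j\phi_i}\bar Z_1,\quad r_i=B_ie^{2\mathrm j\phi_i}\bar Z_2.$$

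Here $|Z_1|$ is the norm of the first harmonic of $S$, so $|Z_1|\le R$. The definition of $D_i$ and the condition $\partial_iV=0$ read

$$D_i=\operatorname{Re}p_i+\operatorname{Re}r_i+\langle S,\Pi_2v_i\rangle,\qquad \operatorname{Im}p_i+\tfrac12\operatorname{Im}r_i=\langle\mathcal IS,\Pi_2v_i\rangle.$$

They combine into one complex equation:

$$p_i+\tfrac34r_i+\tfrac14\bar r_i=D_i+\epsilon_i,\qquad\epsilon_i=-\langle S,\Pi_2v_i\rangle+\mathrm j\langle\mathcal IS,\Pi_2v_i\rangle. \tag{10}$$

The functions $S$ and $\mathcal IS$ are orthogonal and have norm at most $R$. Bessel's inequality gives $|\epsilon_i|\le R\|\Pi_2v_i\|\le\epsilon$, where $\epsilon=\beta_2\sqrt P/3$. Since $\sum_i|D_i|=2P-R^2$,

$$\sum_i|D_i+\epsilon_i|\le2P-R^2+N\epsilon. \tag{11}$$

Multiply (10) by $e^{-2\mathrm j\phi_i}$ and sum over $i$. The left side becomes

$$\bar Z_1^{\,2}+\tfrac34\bar Z_2\sum_iB_i+\tfrac14Z_2\sum_iB_ie^{-4\mathrm j\phi_i}.$$

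Because all $B_i$ are positive, its modulus is at least $\frac12\sum_i|r_i|-R^2$. Comparing with (11), we find

$$\sum_i|r_i|\le4P+2N\epsilon.$$

Equation (10) also gives $|p_i|\le|r_i|+|D_i+\epsilon_i|$, and hence

$$\sum_i|p_i|\le6P+3N\epsilon.$$

In each of these two sums, no term exceeds $\chi$ times the average. Using (10) once more,

$$D_*\le\frac{10\chi}NP+(5\chi+1)\epsilon.$$

Substitution into (6) with $K=2$ yields

$$\Big(1-\frac{40\chi}N\Big)P\le\Big(\tfrac43(5\chi+1)+0.89\Big)\beta_2\sqrt P\le9\chi\beta_2\sqrt P.$$

Now (7) follows from (9) and $R\le\sqrt P$. For quadratic loads, we may take $J=0$. ■

*Remark 2:* Theorem 2 fails if $f_i''$ is replaced by $|f_i''|$ in Assumption 1. Let $u$ be the waveform of a monotone convex quadratic, and let $u^\perp\ne0$ be a small combination of $\cos\theta$ and $\cos2\theta$ orthogonal to $u$. For even $N$, take $u_1=u+u^\perp$ and $u_i=(-1)^{i+1}u$ for $i\ge2$. All these waveforms come from quadratic loads. At $\phi=0$, the gradient vanishes by parity, $S=u^\perp$, $D_1=\|u^\perp\|^2$, and all other $D_i$ vanish. By (5), this point is locked, although $R>0$.

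To compare with other designs, allow dithers $a_i\cos(\omega_it+\phi_i)$ with $a_i\in[a/2,a]$ and any $\omega_i>0$. Let $R$ again denote the RMS deviation of total consumption from its time average.

*Theorem 3:* Let $aM\le L/8$ and $aJ\le M/8$. For each rule that selects such dithers, there are loads satisfying Assumption 1 with $\chi=2$ for which:

(i) $R\ge\sqrt N\,La/23$, if the rule does not depend on the loads;

(ii) $R\ge\sqrt N\,Ma^2/182$, if it depends on the loads only through the values $f_i(x_i)$ and gradients $f_i'(x_i)$;

(iii) $R\ge Ja^3/272$, if it knows the loads completely but uses a common frequency.

In (i) and (ii), the loads can be taken quadratic.

*Proof:* Let $f_i(x_i+s)=f_0+l_is+m_is^2/2+d_is^3/6$. Assumption 1 holds with $\chi=2$ whenever $l_i\in[5L/8,7L/8]$, $m_i\in[5M/8,7M/8]$, and $|d_i|\le J$. Unless stated otherwise, take $l_i=3L/4$, $m_i=3M/4$, and $d_i=0$.

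For (i), take $l_i=(6\pm1)L/8$ with independent fair signs. The dithers do not depend on the signs, so cross terms vanish in expectation and

$$\mathbb ER^2\ge(L/8)^2\sum_ia_i^2/2\ge NL^2a^2/512.$$

For (ii), take $m_i=(6\pm1)M/8$. The values and gradients do not depend on the signs, and in the same way

$$\mathbb ER^2\ge(M/8)^2\sum_ia_i^4/32\ge NM^2a^4/32768.$$

In both cases, some choice of signs attains at least the expectation.

For (iii), take $d_1=J$. Only consumer 1 produces a third harmonic, whose RMS value is $Ja_1^3/(24\sqrt2)\ge Ja^3/272$. ■

### C. ESC-Based Primal-Dual Algorithm with Phase Feedback

Let $t_n=2\pi n/\omega$. On $[t_n,t_{n+1})$, put

$$\theta_i=\omega t+\phi_i^n,\qquad y_i=f_i(x_i+a\cos\theta_i),\qquad E=\sum_iy_i-q.$$

With positive gains $k_i,k_q,k_\lambda,\omega_c$, the algorithm is

$$\dot x_i=\big[-k_i(c_i'(x_i)+\lambda\xi_i)\big]_{X_i}, \tag{12}$$

$$\dot q=k_q(\lambda-w'(q)),\qquad\dot\lambda=k_\lambda E, \tag{13}$$

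$$\dot\xi_i=-\omega_c\Big(\xi_i-\frac2ay_i\cos\theta_i\Big), \tag{14}$$

$$\phi_i^{n+1}=\phi_i^n-\frac{\kappa\omega}{k_\lambda}\operatorname{Cov}_n(\lambda,y_i)+\sigma\zeta_i^n. \tag{15}$$

The bracket sets outward velocities to zero at the endpoints of $X_i$. The covariance is taken in time over $[t_n,t_{n+1})$, and the jitter $\zeta^n$ is as in Lemma 2.

Equations (12)–(14) are those of [1] with two simplifications: projection replaces the multipliers for $X_i$, and the price is not projected. The new step is (15). Its covariance is proportional to the consumer's actual bill minus the bill at the period's mean price.

*Assumption 2:* The costs are $C^2$, with $c_i''\ge\eta>0$ on $X_i$, $\eta\le w''\le\bar\eta$ on $\mathbb R$, and $w'(0)\ge0$. On $X_i+[-a,a]$, each $f_i$ is nonnegative, convex, and $C^2$, with $0<|f_i'|\le L$.

For fixed $x_i$ and any phase, the mean of $\frac2ay_i\cos\theta_i$ over a period is

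$$g_i(x_i)=2\langle f_i'(x_i+a\cos\theta),\sin^2\theta\rangle.$$

With $z=(x,q,\lambda)$ and a disturbance $d$, the reduced system is

$$\begin{aligned}\dot x_i&=\big[-k_i(c_i'(x_i)+\lambda g_i(x_i))+d_i\big]_{X_i},\\ \dot q&=k_q(\lambda-w'(q))+d_q,\qquad \dot\lambda=k_\lambda\Big(\sum_ih_i(x_i)-q\Big)+d_\lambda.\end{aligned} \tag{16}$$

In general $g_i\ne h_i'$, so (16) is not the usual saddle flow.

*Lemma 4:* Under Assumption 2, system (16) with $d=0$ has an equilibrium $z^a$. There are $C_1\ge1$ and $\alpha>0$ such that every solution of (16) satisfies

$$|z(t)-z^a|\le C_1e^{-\alpha t}|z(0)-z^a|+C_1\int_0^te^{-\alpha(t-s)}|d(s)|\,\mathrm ds. \tag{17}$$

If the $f_i''$ are Lipschitz, then $|z^a-z^*|=O(a^2)$ as $a\to0$, where $z^*$ is the primal-dual solution of (P).

*Proof:* The function $g_i$ is nondecreasing. For $\lambda\ge0$, there is thus a unique $x_i(\lambda)\in X_i$ at which the undisturbed $x_i$-equation is at rest, and it is continuous in $\lambda$. The function $\lambda-w'(\sum_ih_i(x_i(\lambda)))$ is nonpositive at zero and tends to infinity. A zero $\lambda^a\ge0$ of it gives $z^a$. Writing $\tilde z=z-z^a$, we have

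$$\tilde x_i\big(c_i'(x_i)+\lambda^ag_i(x_i)\big)\ge\eta\tilde x_i^2\quad\text{on }X_i. \tag{18}$$

Define

$$W_0=\sum_i\int_{x_i^a}^{x_i}\frac{h_i(s)-h_i(x_i^a)}{k_ig_i(s)}\,\mathrm ds+\frac{\tilde q^2}{2k_q}+\frac{\tilde\lambda^2}{2k_\lambda}.$$

Since $h_i'$ and $g_i$ have the same nonzero sign, the integrand equals $s-x_i^a$ times a factor lying between two positive constants. Thus $W_0$ is comparable to $|\tilde z|^2$, and the projection can only decrease $\dot W_0$.

In $\dot W_0$, the terms $\tilde\lambda(h_i(x_i)-h_i(x_i^a))$ and $\tilde\lambda\tilde q$ cancel. By (18), for some $\alpha_0>0$,

$$\dot W_0\le-\alpha_0(|\tilde x|^2+\tilde q^2)+C|\tilde z||d|.$$

Young's inequality and $w''\le\bar\eta$ also give

$$\frac{\mathrm d}{\mathrm dt}(-\tilde q\tilde\lambda)\le-\frac{k_q}2\tilde\lambda^2+C(|\tilde x|^2+\tilde q^2)+C|\tilde z||d|.$$

For small $\delta>0$, the function $W=W_0-\delta\tilde q\tilde\lambda$ is comparable to $|\tilde z|^2$ and satisfies $\dot W\le-2\alpha W+C\sqrt W|d|$. This proves (17).

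The same proof applies with $(f_i,f_i')$ in place of $(h_i,g_i)$. The resulting equilibrium is feasible for (P) and minimizes the strongly convex Lagrangian at its nonnegative price, so it is $z^*$. The point $z^a$ is a constant solution of that system under a disturbance of size $O(\max_i\sup_{X_i}(|h_i-f_i|+|g_i-f_i'|))$. By Taylor's formula this is $O(a^2)$, and (17) gives the last claim. ■

Let $\bar R$ be the largest ripple of a locked point at the operating point $x^a$. It is bounded by Theorem 1(i), and by (7) when Theorem 2 applies.

*Theorem 4:* Let Assumption 2 hold and $0<\kappa\le1/(Na^2L^2)$. For all $\Delta,\nu>0$ and every sufficiently small $\sigma>0$, there is $\mu^*>0$ with the following property. If

$$\mu:=1/\omega_c+\omega_c/\omega\le\mu^*,$$

then every solution of (12)–(15) with $x_i(0)\in X_i$, $|z(0)|+|\xi(0)|\le\Delta$, and arbitrary initial phases satisfies:

(i) $|z(t)-z^a|\le C_1e^{-\alpha t}|z(0)-z^a|+\nu$ for all $t\ge0$;

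(ii) $\limsup_{t\to\infty}\frac1t\int_0^tE(s)^2\,\mathrm ds\le\bar R^2+\nu$ almost surely;

(iii) $\limsup_{t\to\infty}|E(t)|\le\nu$ almost surely, provided the loads are quadratic, Assumption 1 holds at $x^a$, and $N>40\chi$.

*Proof:* Take $\mu\le1$, so that $1/\omega\le\mu$. The constants below are independent of $\omega$, $\omega_c$, and the phases.

*Step 1: Allocation under an arbitrary phase sequence.* The input of (14) is bounded, so $|\xi|\le C$. Consider the maximal initial time interval on which $|z-z^a|\le C_1(\Delta+|z^a|)+1$. On it, $|\dot z|\le C$. Put

$$b_0=\sum_i(y_i-h_i(x_i)),\qquad b_i=\frac2ay_i\cos\theta_i-g_i(x_i).$$

Freezing $x$ at $x(t_n)$ changes these signals by $O(1/\omega)$ on the $n$th period, and the frozen signals have zero integral over that period. Hence

$$b_l=\dot F_l+O(1/\omega),\qquad F_l(0)=0,\qquad|F_l|\le C/\omega,\qquad l=0,\dots,N.$$

The variable $\psi_i=\xi_i-g_i(x_i)-\omega_cF_i$ satisfies $\dot\psi_i=-\omega_c\psi_i+O(1+\omega_c^2/\omega)$. It follows that

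$$|\xi_i-g_i(x_i)|\le C(e^{-\omega_ct}+\mu).$$

Therefore $(x,q,\lambda-k_\lambda F_0)$ solves (16) with $|d|\le C(e^{-\omega_ct}+\mu)$. By (17),

$$|z(t)-z^a|\le C_1e^{-\alpha t}|z(0)-z^a|+C\mu. \tag{19}$$

If $C\mu<\min(1,\nu)$, the interval considered is $[0,\infty)$, and (i) follows.

*Step 2: Phase dynamics.* Form $u_i$, $S$, and $V$ at $x^a$. By (19) and $q^a=\sum_ih_i(x_i^a)$, on every sufficiently late period,

$$y_i(t)=h_i(x_i^a)+v_i(\omega t)+O(\mu),\qquad E(t)=S(\omega t)+O(\mu). \tag{20}$$

Integrating the price equation gives

$$\frac\omega{k_\lambda}\big(\lambda(t)-\lambda(t_n)\big)=\mathcal IS(\omega t)-\mathcal IS(0)+O(\mu).$$

Covariance ignores additive constants, so by (4),

$$\frac\omega{k_\lambda}\operatorname{Cov}_n(\lambda,y_i)=\partial_iV(\phi^n)+O(\mu).$$

Thus (15) has the form (1), with $|\varepsilon^n|\le C\mu$ for large $n$.

By (5), the Hessian has zero row sums and off-diagonal entries $\langle v_i,v_l\rangle$. These are Lipschitz in $\phi$ and have modulus at most $a^2L^2/2$. Hence $\|\nabla^2V\|\le Na^2L^2$. Lemma 2 with $Q=R^2$ and tolerance $\nu/2$, together with (20), proves (ii).

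*Step 3: Quadratic loads.* Here $V$ is a trigonometric polynomial and $\sup|S|\le C\sqrt V$. By Sard's theorem, $V$ has a regular value $v>0$ so small that $V\le v$ implies $\sup|S|\le\nu/2$.

A gradient step lowers $V$ by at least $\frac\kappa2|\nabla V|^2$, so it maps the compact set $\{V\le v\}$ into $\{V<v\}$. For small $\sigma$ and $\mu$, the set $\{V\le v\}$ is therefore invariant under (15) at all late times. By Theorem 2, $V=0$ at every locked point. Lemma 2 with $Q=V$ and tolerance $v/2$ shows that the set is almost surely visited infinitely often. The phases eventually remain in it, and (20) gives (iii). ■

*Remark 3:* The amplitude $a$ stays fixed as $\nu\to0$, so the mismatch is reduced without weakening the probing. The thresholds for $\sigma$ and $\mu$ may depend on $N$ and on the loads.

## IV. APPLICATIONS TO DEMAND RESPONSE WITH DISTRIBUTED HVAC SYSTEMS

In the HVAC model of [1], $x_i$ is a temperature setting in $[24,26]$, the load is $f_i(x_i)=\varphi_i(x_i-30)^2$, and $a=0.1$. The costs are strongly convex quadratics, and Assumption 2 holds for every tradeoff weight in $(0,1)$.

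Let $\chi_0=\max_i\varphi_i/\min_i\varphi_i$. The dithered setting stays between $3.9$ and $6.1$ degrees below the outdoor temperature. Hence Assumption 1 holds with $J=0$ and $\chi=(6.1/3.9)\chi_0$, and $40\chi<63\chi_0$. Theorem 4 gives the following.

*Corollary 1:* In this model, let $N\ge63\chi_0$ and $\nu>0$. With the tuning of Theorem 4, the mismatch satisfies $\limsup_{t\to\infty}|E(t)|\le\nu$ almost surely, even if all dithers start in phase.

If the phases are instead held equal, (8) and (20) give a limiting RMS mismatch of at least $NaL/(\sqrt2\chi)-O(\mu)$. The ten-consumer simulation of [1] lies below the threshold of Corollary 1. Theorems 1(i) and 4(ii) still apply to that population.

## V. NUMERICAL RESULTS

The figures below are evaluations of proved bounds; no simulation is reported. Take the nonquadratic loads $f_i(x)=\varphi_ie^{(25-x)/5}$ kW, with $\varphi_i\in[2/3,1]$, $x_i=25$, and $a=0.1$. Assumption 1 holds with $\chi=1.6$ and $J=0.00817$. By (8), the $A_i$ have a common sign, $|A_i|\ge9.4$ W, and $B_i\ge0.047$ W. These facts give the first three rows, and (7) gives the last.

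| RMS ripple (W) | $N=100$ | $N=10^4$ |
|---|---|---|
| Equal phases | $\ge940$ | $\ge94000$ |
| Independent uniform phases (RMS over the draw) | $\ge94$ | $\ge940$ |
| Any choice of phases in $\{0,\pi\}$ | $\ge4.7$ | $\ge470$ |
| Any locked phases | $\le0.041$ | $\le0.015$ |

## VI. CONCLUSIONS

The price in an ESC-based primal-dual scheme carries enough information to coordinate the dithers. For Lipschitz loads, the ripple at every locked point is bounded independently of the population. For more than $40\chi$ loads satisfying Assumption 1, it is cubic in the dither amplitude, and it vanishes when they are quadratic.

The closed-loop result assumes static loads and exact measurements, and it does not cover step loads. We have not optimized the constant 40, and we do not know whether the logarithm in Theorem 1(ii) is necessary.
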